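# THE CENTRAL LIMIT PROBLEM FOR CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient conditions for the sample solutions of a convex stochastic program in $\mathbb R^n$ to have a limit law. Suppose that small linear perturbations of the program have uniformly square integrable multipliers, and that the unperturbed multiplier has nonsingular covariance on the span of the critical cone. Then the solutions, under any centering and any scalar normalization, converge in law if and only if the correspondingly rescaled conjugate of the objective has a finite pointwise limit. Up to translation, the limits are exactly the images of Gaussian laws under gradients of homogeneous convex functions. A second theorem characterizes asymptotic linearity with nonsingular covariance. It needs a nondegeneracy condition, but no moment or recourse assumption. Versions are given for strongly convex programs in Hilbert space with mean-square continuous multipliers, and for linear programs with fixed recourse under a second moment condition.

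**Keywords:** epi-convergence, conjugate duality, asymptotic normality, domains of attraction, monotone transport

## 1. Introduction.

Consider a convex stochastic program

$$\text{minimize } F(x):=\int f(\xi,x)P(d\xi)\ \text{ over all } x\in\mathbb R^n, \tag{1.1}$$

and let $x^\nu$ solve its counterpart for independent observations $\xi_1,\dots,\xi_\nu$ from $P$,

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(\xi_i,x)\ \text{ over all } x\in\mathbb R^n. \tag{1.2}$$

Constraints, random or not, are expressed by the value $+\infty$. King and Wets [14] showed that one integrable subgradient, at one point where $F$ is finite, makes (1.2) epi-consistent. The next question is how the error of $x^\nu$ is distributed. For the sample mean, classical probability lists the possible limit laws and says exactly when each occurs. We seek an answer of the same kind for (1.2).

As in [14], the argument goes through the conjugate $F^*$. Given scales $\beta_\nu>0$ and centers $m_\nu$, put

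$$\varphi_\nu(z)=\frac{\sqrt\nu}{\beta_\nu}\Big[F^*\big(z/\sqrt\nu\big)-F^*(0)\Big]-\frac{\langle z,m_\nu\rangle}{\beta_\nu}. \tag{1.3}$$

We assume a second moment condition (2.1) on subgradients and a nondegeneracy condition (2.2) on their covariance. Theorem 2.3 then says that *$(x^\nu-m_\nu)/\beta_\nu$ converges in law if and only if $\varphi_\nu$ converges pointwise to a finite function.* No smoothness, curvature or uniqueness of the solution is assumed. The converse holds because every limit of the solutions is the image of a Gaussian vector under the gradient of a convex function, and such a gradient is determined by the law of the image.

Under the same two conditions we find all the limit laws (Theorem 2.4). Each nonconstant one determines the exponent of the rate, and the only ones with a continuous positive density are normal. Asymptotic normality at the rate $\sqrt\nu$ is equivalent to a second order expansion of $F^*$ at the origin, that is, of the optimal value as a function of a linear cost (Corollary 2.5).

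Random constraints can destroy (2.1), so we also prove a result without it. Theorem 2.7 assumes only that $f(\xi,\bar x)$ is finite and that no directional derivative at $\bar x$ vanishes almost surely. It characterizes when $\sqrt\nu(x^\nu-\bar x)$ is asymptotically a normalized sum with finite nonsingular covariance. The existence of a square integrable gradient is part of the conclusion. Two examples show why the hypotheses are needed. Matrix normalizations are not treated, nor is the full list of limit laws when (2.1) fails.

Sufficient conditions for a limit law have been given by Dupačová and Wets [5], Shapiro [21], Geyer [8], and Duchi and Ruan [4]. King and Rockafellar [13] obtain the limit by differentiating a solution map at a Gaussian perturbation, and Pflug [19] obtains it from epi-convergence in distribution. Both ideas appear below. For finite convex integrands with square integrable subgradients, Haberman [9] and Niemiro [18] derive normality from a positive definite second derivative of $F$; see also Hjort and Pollard [11], and Brunel [3] for convex constraints. Corollary 2.5 shows that a second order expansion of this kind is necessary for a nonsingular normal limit, given (2.1) and (2.2).

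Converses are known in statistics. Smirnov [22] found the limit laws and domains of attraction of sample quantiles, and Knight [15] obtained related nonnormal limits in regression. Ferger has pursued Smirnov's question for convex M-estimators on the line, and we claim no novelty for the list of laws when $n=1$. Arguments on the line use its order, and we know of no corresponding theorem in higher dimensions. Theorem 2.7 is analogous to Le Cam's characterization of local asymptotic normality by differentiability in quadratic mean [16].

## 2. Limit laws

Throughout, $f:\Xi\times\mathbb R^n\to(-\infty,+\infty]$ is a convex normal integrand on a complete probability space. We write $E^\nu$ for the average over the first $\nu$ observations and $\Rightarrow$ for convergence in law.

Let $\mathcal C$ be the set of lower semicontinuous (lsc) convex functions $\psi\ge0$ with $\psi(0)=0$. It is stable under conjugation. We use the following facts from [20], Theorems 7.6, 7.17, 7.37, 11.34, 12.17 and 12.35.

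- The set $\mathcal C$ is sequentially compact for epi-convergence.
- Epi-convergence in $\mathcal C$ is equivalent to epi-convergence of the conjugates. It implies pointwise convergence of the Moreau envelopes and set convergence of the graphs of the subdifferentials. These graphs are maximal monotone.
- For a finite convex limit, epi-convergence, convergence on a dense set, and uniform convergence on bounded sets are equivalent.

**Definition.** A *solution sequence* is a sequence of random vectors $x^\nu$ that minimize $E^\nu f$ with probability tending to one.

The converse theorems rest on McCann's form of a theorem of Brenier [2].

**Proposition 2.1.** *([17], Main Theorem) Let $G$ have a density on $\mathbb R^n$, and let $\varphi_1,\varphi_2$ be finite convex functions. If $\nabla\varphi_1(G)$ and $\nabla\varphi_2(G)$ have the same law, then they are equal almost surely.*

If the density is positive and $\varphi_1(0)=\varphi_2(0)$, it follows that $\varphi_1=\varphi_2$.

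Our first hypothesis is a second moment version of the condition in [14].

**(2.1)** The function $f(\cdot,\bar x)$ is integrable. For each $z$ near $0$ there are a point $x_z$, with $x_0=\bar x$, and a measurable selection $u_z(\xi)\in\partial f(\xi,x_z)$ with $Eu_z=z$. The family $\{|u_z|^2\}$ is uniformly integrable.

We call the $u_z$ *multipliers*, and write $\bar u=u_0$ and $\Sigma=E\bar u\bar u'$. Under (2.1), $F$ is proper, lsc and convex, and $z\in\partial F(x_z)$. In particular $\bar x$ solves (1.1). Moreover, $u_z(\xi)\in\partial f(\xi,x)$ almost surely for *every* $x$ with $z\in\partial F(x)$, because $f(\xi,x)-f(\xi,x_z)-\langle u_z(\xi),x-x_z\rangle$ is then nonnegative with mean zero. Solution sequences exist: $E^\nu u_z$ lies in $\operatorname{dom}(E^\nu f)^*$ and tends to $z$, so $0$ is eventually interior to that domain.

Condition (2.1) holds if $f=g+Q$, where $g$ is nonrandom, proper, lsc and convex, and $Q$ is convex, integrable, and Lipschitz with a square integrable constant near a nonempty bounded solution set. In that case every subgradient of $EQ$ at $x_z$ is the mean of a selection $v_z$ of $\partial Q(\xi,x_z)$ ([12], §8.3), and the sum rule gives $u_z=z+v_z-Ev_z$. Section 3 gives examples with random domains.

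Let $M$ be the span of the critical cone $\{y\mid\langle z,y\rangle\le0\text{ for all }z\in\partial F(\bar x)\}$. The second hypothesis is

$$y'\Sigma y>0\quad\text{for all nonzero } y\in M. \tag{2.2}$$

Put $Z_\nu=-\sqrt\nu\,E^\nu\bar u$, so that $Z_\nu\Rightarrow Z\sim N(0,\Sigma)$. Let $G$ be the sum of $Z$ and an independent standard Gaussian vector in $M^\perp$. By (2.2), $G$ is nonsingular.

For given scales $\beta_\nu>0$ define

$$D(\xi,y)=f(\xi,\bar x+y)-f(\xi,\bar x)-\langle\bar u(\xi),y\rangle\ \ge 0, \tag{2.3}$$

$$\Psi_\nu(y)=\frac{\sqrt\nu}{\beta_\nu}E^\nu D(\beta_\nu y),\qquad \psi_\nu(y)=\frac{\sqrt\nu}{\beta_\nu}\big[F(\bar x+\beta_\nu y)-F(\bar x)\big].$$

Both functions belong to $\mathcal C$. When $x^\nu$ solves (1.2), the error $Y_\nu=(x^\nu-\bar x)/\beta_\nu$ minimizes $\Psi_\nu-\langle Z_\nu,\cdot\rangle$, so that

$$Z_\nu\in\partial\Psi_\nu(Y_\nu),\qquad \Psi_\nu(Y_\nu)\le\langle Z_\nu,Y_\nu\rangle. \tag{2.4}$$

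We work on this event without further mention.

**Lemma 2.2.** *Assume (2.1) and (2.2), and let $\psi_\nu$ epi-converge to $\psi$ along a subsequence. Along that subsequence, $\{Y_\nu\}$ is tight if and only if $\psi^*$ is finite everywhere. In that case $\nabla\psi^*(Z)$ exists and equals $\nabla\psi^*(G)$ almost surely, and*

$$(Z_\nu,Y_\nu)\Rightarrow(Z,\nabla\psi^*(Z)).$$

**Proof.** Put $\tau_\nu=(1+|Y_\nu|)^{-1}$. We first show that whenever $\zeta\in\partial\psi(y)$,

$$\tau_\nu\langle Y_\nu-y,\,Z_\nu-\zeta\rangle\ge o_P(1). \tag{2.5}$$

Choose $(y_\nu,\zeta_\nu)\to(y,\zeta)$ with $\zeta_\nu\in\partial\psi_\nu(y_\nu)$. Then $z_\nu=\zeta_\nu/\sqrt\nu$ belongs to $\partial F(\bar x+\beta_\nu y_\nu)$ and tends to zero. Hence $w_\nu=u_{z_\nu}-\bar u$ is a selection of $\partial D(\xi,\beta_\nu y_\nu)$, and

$$\zeta_\nu+R_\nu\in\partial\Psi_\nu(y_\nu),\qquad R_\nu:=\sqrt\nu\,(E^\nu w_\nu-Ew_\nu). \tag{2.6}$$

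The covariance of $R_\nu$ is at most $\Gamma_\nu=Ew_\nu w_\nu'$, which is bounded. The vectors $h_\nu=\tau_\nu(Y_\nu-y_\nu)$ are also bounded, and monotonicity of $\partial\Psi_\nu$ gives

$$\langle h_\nu,Z_\nu-\zeta_\nu\rangle\ge\langle h_\nu,R_\nu\rangle .$$

It suffices to show that the right side tends to zero in probability.

The subgradient inequality and $D\ge0$ give $\langle w_\nu(\xi_i),Y_\nu-y_\nu\rangle\le D(\xi_i,\beta_\nu Y_\nu)/\beta_\nu$. By (2.4), the positive parts therefore satisfy

$$E^\nu\langle w_\nu,h_\nu\rangle^+\le\tau_\nu\Psi_\nu(Y_\nu)/\sqrt\nu\le|Z_\nu|/\sqrt\nu .$$

Also $E^\nu\langle w_\nu,h_\nu\rangle=\langle\zeta_\nu+R_\nu,h_\nu\rangle/\sqrt\nu$. Thus $E^\nu|\langle w_\nu,h_\nu\rangle|=o_P(1)$. For any $K$,

$$E^\nu\langle w_\nu,h_\nu\rangle^2\le K|h_\nu|\,E^\nu|\langle w_\nu,h_\nu\rangle|+|h_\nu|^2E^\nu\big[|w_\nu|^21_{\{|w_\nu|>K\}}\big],$$

so uniform integrability makes the left side $o_P(1)$. The weak law for uniformly integrable arrays gives $E^\nu w_\nu w_\nu'-\Gamma_\nu=o_P(1)$. Consequently $h_\nu'\Gamma_\nu h_\nu=o_P(1)$. Since $R_\nu$ lies in the range of $\Gamma_\nu$,

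$$\langle h_\nu,R_\nu\rangle^2\le(R_\nu'\Gamma_\nu^{+}R_\nu)(h_\nu'\Gamma_\nu h_\nu),$$

where $\Gamma_\nu^+$ is the pseudo-inverse. The first factor has mean at most $n$. This proves (2.5).

Let $(Z,\eta,\tau)$ be any subsequential limit in law of the tight sequence $(Z_\nu,\tau_\nu Y_\nu,\tau_\nu)$. Then $|\eta|+\tau=1$. Applying (2.5) on a countable dense subset of the graph of $\partial\psi$, we find that almost surely

$$\langle\eta-\tau y,\,Z-\zeta\rangle\ge0\quad\text{for all } y \text{ and all }\zeta\in\partial\psi(y).$$

Where $\tau>0$, maximal monotonicity gives $\eta/\tau\in\partial\psi^*(Z)$. Where $\tau=0$, the range of $\partial\psi$ lies in a half-space, which is impossible if $\psi^*$ is finite.

For $z\in\partial F(\bar x)$ we have $\psi_\nu(y)\ge\sqrt\nu\langle z,y\rangle$, and so $\operatorname{dom}\psi\subset M$. Hence $\psi^*$ is invariant under translations by $M^\perp$, and $\partial\psi^*(Z)=\partial\psi^*(G)$. If $\psi^*$ is finite, this set is almost surely a singleton and $\tau>0$, which gives the asserted convergence and tightness. Conversely, if $\{Y_\nu\}$ is tight, then $\tau>0$ and $G\in\operatorname{dom}\psi^*$ almost surely. This convex set is then dense, so it is all of $\mathbb R^n$. □

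**Theorem 2.3.** *Assume (2.1) and (2.2). Let $\{x^\nu\}$ be any solution sequence, and let $\beta_\nu>0$ and $m_\nu\in\mathbb R^n$ be nonrandom. Then $(x^\nu-m_\nu)/\beta_\nu$ converges in law if and only if the functions $\varphi_\nu$ of (1.3) converge pointwise to a finite function $\varphi$. In that case*

$$\big(Z_\nu,\ (x^\nu-m_\nu)/\beta_\nu\big)\Rightarrow(Z,\nabla\varphi(Z)),$$

*and $\nabla\varphi(Z)=\nabla\varphi(G)$ almost surely. The same holds along any subsequence.*

**Proof.** Put $d_\nu=(m_\nu-\bar x)/\beta_\nu$. Then $(x^\nu-m_\nu)/\beta_\nu=Y_\nu-d_\nu$, and computing the conjugate gives

$$0\le\psi_\nu^*=\varphi_\nu+\langle d_\nu,\cdot\rangle. \tag{2.7}$$

Suppose that $\varphi_\nu\to\varphi$ with $\varphi$ finite. By (2.7), $\{d_\nu\}$ is bounded. Along any subsequence with $d_\nu\to d$, the $\psi_\nu^*$ epi-converge to $\varphi+\langle d,\cdot\rangle$. Lemma 2.2 gives $(Z_\nu,Y_\nu-d_\nu)\Rightarrow(Z,\nabla\varphi(Z))$. This limit does not depend on $d$, so the whole sequence converges.

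Suppose conversely that $Y_\nu-d_\nu$ converges in law to $\mu$. If $\{d_\nu\}$ were unbounded, then along a subsequence $Y_\nu/|d_\nu|$ would tend in probability to a fixed unit vector. Apply Lemma 2.2 with the scales $\beta_\nu|d_\nu|$, along a further subsequence supplied by compactness of $\mathcal C$. It gives a finite convex function $\psi^*\ge0$ whose gradient is that unit vector almost everywhere, which is impossible.

Every subsequence therefore has a further one along which $d_\nu\to d$ and $\psi_\nu$ epi-converges to some $\psi$. Since $\{Y_\nu\}$ is tight, $\psi^*$ is finite, and $\varphi_\nu$ converges pointwise to $\varphi=\psi^*-\langle d,\cdot\rangle$. Moreover $\varphi(0)=0$ and $\nabla\varphi(G)$ has law $\mu$. By Proposition 2.1, $\varphi$ does not depend on the subsequence. □

We can now list the limits along the full sequence.

**Theorem 2.4.** *Assume (2.1) and (2.2), and let $(x^\nu-m_\nu)/\beta_\nu$ converge in law to a nonconstant limit $\mu$.*

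*(a) There are $p\ge1$, $m\in\mathbb R^n$, and a finite convex function $\varphi_0\ge0$, not identically zero and positively homogeneous of degree $p$, such that $\mu$ is the law of $m+\nabla\varphi_0(G)$. Moreover*

$$\beta_{\lfloor s\nu\rfloor}/\beta_\nu\to s^{-(p-1)/2}\quad\text{for every } s>0.$$

*(b) The law $\mu$ is normal, possibly singular, if and only if $\varphi_0$ is a quadratic form.*

*(c) If $\mu$ has a continuous positive density on $\mathbb R^n$, then it is normal.*

*Conversely, every law of the form in (a), with $G$ any nonsingular centered Gaussian vector, arises from a program satisfying (2.1) and (2.2).*

**Proof.** (a) Let $\varphi=\lim\varphi_\nu$ and $e(z)=\varphi(z)+\varphi(-z)\ge0$. Since $\varphi$ is not linear, $e(z_0)>0$ for some $z_0$. Fix $\lambda>0$, and put $k=\lfloor\nu/\lambda^2\rfloor$ and $\lambda_\nu=\sqrt{\nu/k}$. By (1.3),

$$\varphi_\nu(\lambda_\nu z)=\lambda_\nu(\beta_k/\beta_\nu)\,\varphi_k(z)+\text{a linear function of } z .$$

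Taking even parts shows that $\lambda_\nu\beta_k/\beta_\nu$ tends to $\theta(\lambda)=e(\lambda z_0)/e(z_0)$, and that $e(\lambda z)=\theta(\lambda)e(z)$ for all $z$. Thus $\theta$ is continuous, convex and multiplicative, with $\theta(0+)=0$ and $\theta(1)=1$. Hence $\theta(\lambda)=\lambda^p$ with $p\ge1$, which proves the assertion about $\beta_\nu$.

Choose $m\in\partial\varphi(0)$ and put $\varphi_0=\varphi-\langle m,\cdot\rangle$. Then $0\le\varphi_0\le e$, and $\varphi_0(\lambda z)-\lambda^p\varphi_0(z)$ is linear in $z$. Taking directional derivatives at the origin shows that this linear function is $(\lambda-\lambda^p)\varphi_0'(0;z)$. It vanishes if $p=1$. It also vanishes if $p>1$, because then $\varphi_0(z)=O(|z|^p)$.

(b) Let $S$ be the covariance of $G$. The law $N(m',V)$ is that of $m'+BG$, where $B=S^{-1/2}(S^{1/2}VS^{1/2})^{1/2}S^{-1/2}$ is symmetric and positive semidefinite. If this law is $\mu$, Proposition 2.1 gives

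$$\varphi(z)=\langle m',z\rangle+\tfrac12z'Bz. \tag{2.8}$$

Then $m=m'$, and $\varphi_0$ is a quadratic form. The other implication is immediate.

(c) We may take $m=0$. Since $\mu$ has full support, $p>1$ and $\psi=\varphi_0^*$ is finite. For a bounded Borel set $A$ and $s>0$, homogeneity gives

$$\mu(s^{p-1}A)=\Pr\{G\in s\,\partial\psi(A)\}.$$

As $s\downarrow0$, the left side is $s^{n(p-1)}(c_1\operatorname{vol}A+o(1))$ and the right side is $s^n(c_2\operatorname{vol}\partial\psi(A)+o(1))$. Here $c_1,c_2>0$ are the two densities at the origin. Both volumes are positive when $A$ is a ball, so $p=2$. It follows that $\operatorname{vol}\partial\psi(A)=(c_1/c_2)\operatorname{vol}A$ for all $A$. The Jörgens–Calabi–Pogorelov theorem, in its form for Alexandrov solutions ([6], Chapter 4), states that a finite convex function on $\mathbb R^n$ with this property is a quadratic polynomial. Hence $\varphi_0$ is quadratic.

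For the converse take $f(\xi,x)=\varphi_0^*(x)-\langle\xi,x\rangle$, with $\xi$ distributed as $G$. Then $\bar x=0$ and $u_z=z-\xi$ satisfy the hypotheses, and $\nu^{(p-1)/2}x^\nu$ has exactly the law of $\nabla\varphi_0(G)$. □

The degree $p$ can be read from $\mu$ alone: the law is bounded if $p=1$, and otherwise $-\log\mu\{|y|>r\}$ is of order $r^{2/(p-1)}$.

**Corollary 2.5.** *Assume (2.1) and (2.2). Then $\sqrt\nu(x^\nu-\bar x)$ has a normal limit, possibly singular, if and only if*

$$F^*(z)=F^*(0)+\langle z,\bar x\rangle+\tfrac12z'Bz+o(|z|^2)$$

*for a symmetric matrix $B$. In that case $\sqrt\nu(x^\nu-\bar x)=BZ_\nu+o_P(1)$. There is a nonsingular normal limit if and only if*

$$F(\bar x+y)=F(\bar x)+\tfrac12y'Hy+o(|y|^2)$$

*for a positive definite matrix $H$, and then $B=H^{-1}$.*

**Proof.** Take $\beta_\nu=\nu^{-1/2}$ and $m_\nu=\bar x$, so that $\varphi_\nu=\psi_\nu^*\ge0$. By Theorem 2.3 and the argument for (2.8), there is a normal limit exactly when $\varphi_\nu(z)\to\frac12z'Bz$ for some $B$. Such convergence is uniform on bounded sets, and so is equivalent to the first expansion. Joint convergence with $Z_\nu$ gives the representation. The limit $BG$ is nonsingular exactly when $B$ is. In that case the convergence of $\varphi_\nu$ is equivalent, by conjugation, to $\psi_\nu(y)\to\frac12y'B^{-1}y$, which is the second expansion. □

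We now drop (2.1). The functions $\Psi_\nu$ may then remain random in the limit, and we need to know that they become independent of normalized sums. The proof uses the differential equation for characteristic functions, as in Tikhomirov [23].

**Lemma 2.6.** *Let $s(\xi)$ be a square integrable vector with mean zero, and put $S_k=\sqrt k\,E^ks$. Let $\Theta_k$ be a symmetric function of $\xi_1,\dots,\xi_k$ and $\Theta_k'$ a function of $\xi_1,\dots,\xi_{k-1}$, both with values in a compact metric space. Let $\Delta_k$ be the distance between them. Suppose that along a sequence $k\to\infty$,*

$$kE\Delta_k^2=O(1),\qquad \sqrt k\,E\Delta_k\to0 .$$

*Then every subsequential limit in law of $(S_k,\Theta_k)$ has independent components.*

**Proof.** By taking linear combinations we may suppose that $s$ is real, with variance $\sigma^2$. For a 1-Lipschitz function $g$ put $\chi_k(t)=E[g(\Theta_k)e^{itS_k}]$. By symmetry,

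$$\chi_k'(t)=i\sqrt k\,E\big[s(\xi_k)g(\Theta_k)e^{itS_k}\big].$$

For any $K$, replacing $\Theta_k$ by $\Theta_k'$ changes this by at most

$$K\sqrt k\,E\Delta_k+\big(Es^21_{\{|s|>K\}}\big)^{1/2}\big(kE\Delta_k^2\big)^{1/2},$$

and hence by $o(1)$. After the replacement the expectation factors. One factor is $i\sqrt k\,E[se^{its/\sqrt k}]$, which tends to $-\sigma^2t$. The other is $\chi_k(t)+o(1)$. The errors are uniform for bounded $t$, so $\chi_k(t)=Eg(\Theta_k)\,e^{-\sigma^2t^2/2}+o(1)$. □

Call a solution sequence *asymptotically linear at $\bar x$* if

$$\sqrt\nu(x^\nu-\bar x)=\sqrt\nu\,E^\nu\ell+o_P(1),$$

where $\ell(\xi)$ has mean zero and finite, *nonsingular* covariance.

**Theorem 2.7.** *Let $f$ be a convex normal integrand with $f(\xi,\bar x)$ finite almost surely, and suppose that*

$$\text{there is no } y\ne0 \text{ with } f'(\xi,\bar x;y)=0 \text{ almost surely.} \tag{2.9}$$

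*There is a solution sequence that is asymptotically linear at $\bar x$ if and only if both of the following hold.*

*(i) Almost surely $f(\xi,\cdot)$ is finite near $\bar x$ and differentiable at $\bar x$. Its gradient $\bar u(\xi)$ is square integrable with mean zero.*

*(ii) There is a positive definite matrix $H$ such that, for every $\varepsilon>0$, the remainder (2.3) satisfies*

$$E\min\{D(\xi,y),\varepsilon\}=\tfrac12y'Hy+o(|y|^2).$$

*In that case every solution sequence is asymptotically linear, with $\ell=-H^{-1}\bar u$.*

**Proof.** Take $\beta_\nu=\nu^{-1/2}$, so that $\Psi_\nu(y)=\sum_iD(\xi_i,y/\sqrt\nu)$. Under (i), condition (2.9) says that $\Sigma$ is nonsingular.

Assume (i) and (ii). Subtracting (ii) for $\varepsilon/2$ from (ii) for $\varepsilon$ gives

$$P\{D(\xi,y)>\varepsilon\}=o(|y|^2). \tag{2.10}$$

Fix $y$. With probability tending to one, $\Psi_\nu(y)$ equals the sum of its terms truncated at $\varepsilon$. That sum has mean tending to $\frac12y'Hy$ and variance at most $\varepsilon$ times its mean. Since $\varepsilon$ is arbitrary, $\Psi_\nu(y)\to\frac12y'Hy$ in probability. Every subsequence then has a further one along which this holds almost surely on a countable dense set. Along it, $\Psi_\nu^*(z)\to\frac12z'H^{-1}z$ uniformly on bounded sets, and the subgradients converge to $H^{-1}z$ in the same sense. Thus solution sequences exist, and (2.4) gives $Y_\nu=H^{-1}Z_\nu+o_P(1)$.

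Conversely, let $\{x^\nu\}$ be asymptotically linear, so that $Y_\nu\Rightarrow Y$ with $Y$ a nonsingular centered Gaussian vector. We shall repeatedly use the following observation: a vector $\Theta$ independent of $Y$, with $\langle\Theta,Y\rangle\le0$ almost surely, must be zero.

*Step 1: subgradients exist.* Let $a(\xi)$ be a measurable unit normal to $\operatorname{dom}f(\xi,\cdot)$ at $\bar x$ when $\bar x$ is a boundary point, and zero otherwise. Then $\langle a(\xi_1),Y_\nu\rangle\le0$, and $Y_\nu$ is asymptotically independent of $\xi_1$. So $a=0$, and $\bar x$ is almost surely interior to the domain. Let $u$ be any measurable selection of $\partial f(\xi,\bar x)$. Since $E^\nu f(x^\nu)\le E^\nu f(\bar x)$,

$$\langle E^\nu u,Y_\nu\rangle\le0. \tag{2.11}$$

*Step 2: condition (i).* Suppose that $E|u|^2=\infty$. For large $\nu$ choose $c_\nu$ so that

$$\nu E\min\{|u|^2/c_\nu^2,1\}=1. \tag{2.12}$$

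Then $c_\nu\to\infty$ and $c_\nu^2/\nu=E\min\{|u|^2,c_\nu^2\}\to\infty$. Let $\Theta_\nu$ be the projection of $c_\nu^{-1}\sum_{i\le\nu}u(\xi_i)$ onto the unit ball, and define $\Theta_\nu'$ by omitting the last term. Then $\Delta_\nu\le2\min\{|u(\xi_\nu)|/c_\nu,1\}$. Hence $\nu E\Delta_\nu^2\le4$ and, for any $K$,

$$\sqrt\nu\,E\Delta_\nu\le2K\sqrt\nu/c_\nu+2P\{|u|>K\}^{1/2}.$$

Lemma 2.6 and (2.11) show that $c_\nu^{-1}\sum_{i\le\nu}u(\xi_i)\to0$ in probability.

Put $\tilde u=u(\xi_1)-u(\xi_2)$. Convergence of the characteristic functions gives $\nu E[1-\cos(\langle t,\tilde u\rangle/c_\nu)]\to0$ uniformly for $|t|\le1$. Averaging over $t$ gives $\nu E\min\{|\tilde u|^2/c_\nu^2,1\}\to0$. Restrict this expectation to an event $\{|u(\xi_2)|\le K\}$ of positive probability. Since $\nu K^2/c_\nu^2\to0$, the left side of (2.12) tends to zero, a contradiction.

So $u$ is square integrable, and (2.11) gives $Eu=0$. This holds for every selection, including those that switch between two given selections on a measurable set. Any two selections therefore agree almost surely, which proves (i).

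*Step 3: the limit of the remainders.* For $\psi\in\mathcal C$ let $\tilde\psi(y)=\min_v\{\psi(v)+\frac12|v-y|^2\}$, so that $0\le\tilde\psi(y)\le\frac12|y|^2$. Put

$$d(\psi_1,\psi_2)=\int|\tilde\psi_1-\tilde\psi_2|\,d\gamma,$$

where $\gamma$ is the standard Gaussian measure. This is a metric, and epi-convergence implies convergence in $d$. By compactness the two convergences agree.

Take any sequence $y_j\to0$, and write $y_j=t_je_j$ with $t_j>0$ and unit vectors $e_j$. It suffices to verify (ii) along a subsequence, with an $H$ that does not depend on the sequence. So let $e_j\to e$. The functions $\Phi_{j,k}(y)=\sum_{i\le k}D(\xi_i,t_jy)$ increase with $k$, whence

$$\sum_k d(\Phi_{j,k},\Phi_{j,k-1})\le n/2 .$$

With $N=\lceil t_j^{-2}\rceil$, there is thus a $k=k_j$ in $(N,2N]$ such that $Ed(\Phi_{j,k},\Phi_{j,k-1})\le n/k$. Since $d$ is bounded, Lemma 2.6 applies, with $s=(\ell,-\bar u)$. Along a subsequence, $t_j\sqrt k\to\alpha\in[1,\sqrt2]$ and

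$$(Y_k,Z_k,\Phi_{j,k})\Rightarrow(Y,Z,\Phi),$$

where $\Phi$ is independent of the Gaussian pair $(Y,Z)$.

Optimality of $x^k$ says that $t_j\sqrt k\,Z_k\in\partial\Phi_{j,k}\big(Y_k/(t_j\sqrt k)\big)$. This relation is closed under the convergence above, so $\alpha Z\in\partial\Phi(Y/\alpha)$. By independence, almost every $\Phi$ satisfies

$$\alpha z\in\partial\Phi(y/\alpha)\quad\text{for all }(y,z)\in L,$$

where $L$ is the support of $(Y,Z)$. Now $L$ is a linear subspace whose two projections are onto $\mathbb R^n$. Hence $\Phi$ is finite. Considering one point of differentiability of $\Phi$ shows that $L$ is the graph of an invertible matrix $H$, which depends only on the law of $(Y,Z)$. Thus $\alpha^2Hy\in\partial\Phi(y)$ for all $y$. It follows that $\Phi(y)=\frac12\alpha^2y'Hy$, and that $H$ is symmetric and positive definite.

*Step 4: condition (ii).* The limit $\Phi$ is finite and nonrandom, so $\Phi_{j,k}(e_j)\to b:=\frac12\alpha^2e'He$ in probability. This variable is a sum of $k$ independent copies of $X=D(\xi,y_j)$. Laplace transforms give $kE(1-e^{-sX})\to sb$ for every $s>0$. Using $s=1$ and $s=2$, we get $kE(1-e^{-X})^2\to0$. On $[0,\infty]$,

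$$|\min\{x,\varepsilon\}-(1-e^{-x})|\le C_\varepsilon(1-e^{-x})^2 .$$

Therefore $kE\min\{X,\varepsilon\}\to b$. Dividing by $kt_j^2$ proves (ii). □

Conditions (i) and (ii) allow $F$ to be infinite at every point other than $\bar x$. The following examples explain the hypotheses.

**Example 1.** Let $\xi=(g,r)$, where $g$ is standard Gaussian in $\mathbb R^2$ and $r>0$ is independent of $g$, with $P\{r>s\}=e^{-s^2/2}$. Let $f(\xi,x)=-\langle g,x\rangle$ for $|x|\le r$, and $+\infty$ otherwise. Then

$$x^\nu=\big(\min_{i\le\nu}r_i\big)\,E^\nu g/|E^\nu g| .$$

By the polar representation used by Box and Muller [1], $\sqrt\nu\,x^\nu$ is exactly standard normal for every $\nu$. Yet $F^*=0$. So Theorem 2.3 fails if (2.1) is required only at $z=0$. Furthermore (2.9) and (i) hold, while $E\min\{D(\xi,y),\varepsilon\}\sim\varepsilon|y|^2/2$ violates (ii). So in Theorem 2.7 asymptotic linearity cannot be replaced by asymptotic normality.

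**Example 2.** Let $\xi=(a,b)$ consist of two independent symmetric signs. On $[-1,1]^2$ put

$$f(\xi,x)=12(x_1-a)^2+x_1^2(x_2-b)^2+x_2^6,$$

and let $f=+\infty$ elsewhere. The Hessian of the first two terms has nonnegative diagonal and determinant $12x_1^2\big(4-(x_2-b)^2\big)\ge0$, so $f$ is convex. Here $F=12+13x_1^2+x_1^2x_2^2+x_2^6$, and (2.1) holds at $\bar x=0$. The sample solutions eventually satisfy

$$x_1(13+x_2^2-2x_2E^\nu b)=12E^\nu a,\qquad x_1^2(x_2-E^\nu b)+3x_2^5=0 .$$

The second equation gives $|x_2|\le|E^\nu b|$, and it follows that $x^\nu=(\frac{12}{13}E^\nu a,\,E^\nu b)+o_P(\nu^{-1/2})$. The solutions are asymptotically linear although $F$ has a singular Hessian. So neither (2.2) nor (2.9) can be omitted.

The comparison (2.6) uses no covering numbers. Under strong convexity it carries over to Hilbert space, the setting of regularized nonparametric estimation. Hable [10] obtains normal limits there for kernel methods with twice differentiable losses.

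**Theorem 2.8.** *Let $X$ be a separable Hilbert space, and let $f$ be a normal integrand on $\Xi\times X$ with $f(\xi,\cdot)-\frac\lambda2\|\cdot\|^2$ convex for a fixed $\lambda>0$. Assume (2.1), that $E\|u_z-\bar u\|^2\to0$ as $z\to0$, and that the covariance operator of $\bar u$ is injective. Then $\sqrt\nu(x^\nu-\bar x)$ converges in law in the norm topology if and only if*

$$J(z)=\lim_{t\downarrow0}\big(\nabla F^*(tz)-\bar x\big)/t$$

*exists in norm for every $z$. The limit is $J(Z)$, and it is Gaussian if and only if $J$ is linear.*

**Proof.** Take $\beta_\nu=\nu^{-1/2}$ and $m_\nu=\bar x$. The maps $J_\nu(z)=\nabla\varphi_\nu(z)=\sqrt\nu(\nabla F^*(z/\sqrt\nu)-\bar x)$ are $1/\lambda$-Lipschitz and vanish at zero. Their pointwise convergence is therefore equivalent to the existence of $J$.

For fixed $\zeta$, the argument for (2.6) gives $\zeta+R_\nu\in\partial\Psi_\nu(J_\nu(\zeta))$, and now $E\|R_\nu\|^2\to0$. By (2.4) and strong monotonicity,

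$$\|Y_\nu-J_\nu(Z_\nu)\|\le2\lambda^{-1}\|Z_\nu-\zeta\|+o_P(1).$$

The central limit theorem in $X$ gives $Z_\nu\Rightarrow Z$. So for each $\varepsilon>0$, $Z_\nu$ is within $\varepsilon$ of a fixed finite set with probability at least $1-\varepsilon$. Hence $Y_\nu=J_\nu(Z_\nu)+o_P(1)$. By the common Lipschitz bound, $Y_\nu$ converges in law exactly when $J_\nu(Z)$ does, and to the same limit. This proves sufficiency.

Suppose that $J_\nu(Z)$ converges in law to $\mu$. The ball of radius $\varepsilon$ about any $z$ has positive probability for $Z$. By tightness, all the points $J_\nu(z)$ then lie within $\varepsilon/\lambda$ of one compact set, so $\{J_\nu(z)\}$ is totally bounded. Every subsequence thus has a further one converging pointwise to a Lipschitz map $J$. This map is the gradient of a convex function $\varphi$, and $J(Z)$ has law $\mu$.

For any pair $(Z',Y')$ with the same marginal laws as $(Z,J(Z))$, Fenchel's inequality gives

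$$E\langle Z',Y'\rangle\le E\varphi(Z)+E\varphi^*(J(Z))=E\langle Z,J(Z)\rangle. \tag{2.13}$$

All terms are finite, and equality holds only if $Y'=J(Z')$ almost surely. Applying this in both directions to two subsequential limits shows that they agree almost surely, and hence everywhere. This proves necessity.

If $\mu$ is Gaussian, take $(Z',Y')$ jointly Gaussian with the mean and covariance of $(Z,J(Z))$, as in [7]. Equality holds in (2.13). The support of this pair, a closed affine subspace, is therefore the graph of $J$. Since $J(0)=0$, the map is linear. The other implication is immediate. □

**Remark.** Let $f=g+Q$ as described after (2.1). The multipliers are mean-square continuous if $Q(\xi,\cdot)$ is almost surely Fréchet differentiable at the single point $\bar x$. Indeed $v_z(\xi)$ then tends to $v_0(\xi)$ in norm, and dominated convergence applies.

## 3. Application to Linear Programs with Recourse.

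We turn to the model that motivated [14]:

$$\text{minimize } c'x+\int Q(\xi,x)P(d\xi)\ \text{ over } K_1=\{x\mid Ax=b,\ x\ge0\}, \tag{3.1}$$

$$Q(\xi,x)=\inf\{q'v\mid Wv=Tx-h,\ v\ge0\},\qquad \xi=(q,T,h). \tag{3.2}$$

The integrand is $f(\xi,x)=c'x+Q(\xi,x)+\delta_{K_1}(x)$, where $\delta$ denotes the indicator function. We assume the weak covariance condition of [14] with one exponent raised.

**(3.3)** The matrix $W$ is nonrandom, and the set $\{\pi\mid W'\pi\le q\}$ is almost surely nonempty. The products $q_ih_j$ are integrable and the products $q_iT_{jk}$ are square integrable.

The point of least norm in a minimal face of the dual feasible set is given by one of finitely many fixed linear functions of $q$. Let $\hat Q(\xi,x)$ be the maximum of $\pi'(Tx-h)$ over these points. By linear programming duality, $Q=\hat Q$ wherever the second stage is feasible. By (3.3), $\hat Q$ is finite, convex and integrable, and it is Lipschitz in $x$ with a square integrable constant $\kappa(\xi)$. Put $\hat F(x)=c'x+E\hat Q(x)$.

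Complete recourse is not needed for (2.1). It suffices that the induced constraints be generated by finitely many cuts, each of positive probability.

**(3.4)** There are closed half-spaces $H_1,\dots,H_r$ and events $B_1,\dots,B_r$ of positive probability, with $\operatorname{dom}Q(\xi,\cdot)\subset H_j$ on $B_j$, such that $K=K_1\cap H_1\cap\dots\cap H_r$ lies in $\operatorname{dom}Q(\xi,\cdot)$ almost surely.

Relatively complete recourse is the case $r=0$. For a feasible program, the condition also holds whenever $(T,h)$ takes finitely many values.

**Theorem 3.1.** *Assume (3.3) and (3.4), and let (3.1) have a finite optimal value and a nonempty bounded solution set. Then (2.1) holds at every solution $\bar x$. If (2.2) also holds, then Theorems 2.3 and 2.4 apply. In particular, $\sqrt\nu(x^\nu-\bar x)$ then has a normal limit if and only if the optimal value of (3.1), as a function of the cost vector, has a second order Taylor expansion at $c$.*

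**Proof.** By (3.4), $F=\hat F+\delta_K$. Its solution set is bounded, so for small $z$ the function $F-\langle z,\cdot\rangle$ has a minimizer $x_z$; we take $x_0=\bar x$. The sum and interchange rules give

$$z=c+Ev_z+n_z,$$

where $v_z$ is a selection of $\partial\hat Q(\xi,x_z)$ and $n_z$ is normal to $K$ at $x_z$. The vectors $n_z$ are bounded. By Carathéodory's theorem, each is a nonnegative combination of linearly independent normals of active constraints. There are finitely many such systems, so the coefficients are bounded. Write $n_z=n_z^0+\sum_j\lambda_ja_j$, with $n_z^0$ normal to $K_1$ and $a_j$ the outer normal of $H_j$, and put

$$u_z=c+v_z+n_z^0+\sum_j\lambda_ja_j\,1_{B_j}/P(B_j).$$

If $\lambda_j>0$ and $\xi\in B_j$, then $a_j$ is normal to $\operatorname{dom}Q(\xi,\cdot)$ at $x_z$. Thus $u_z(\xi)\in\partial f(\xi,x_z)$, with $Eu_z=z$ and $|u_z|\le\kappa+\text{const}$. This is (2.1). The last assertion is Corollary 2.5, since $-F^*(z)$ is the optimal value for the cost vector $c-z$. □

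For arbitrary induced constraints, Theorem 2.7 determines how much infeasibility is compatible with asymptotic linearity.

**Theorem 3.2.** *Assume (3.3), and take the affine hull of $K_1$ as the decision space. Let $f(\xi,\bar x)$ be finite almost surely, and assume (2.9). There is a solution sequence that is asymptotically linear at $\bar x$ if and only if, for some positive definite $H$,*

$$P\{f(\xi,\bar x+y)=+\infty\}=o(|y|^2)\quad\text{and}\quad\hat F(\bar x+y)=\hat F(\bar x)+\tfrac12y'Hy+o(|y|^2). \tag{3.5}$$

**Proof.** We show that (3.5) is equivalent to conditions (i) and (ii) of Theorem 2.7. The first part of (3.5), applied to small positive and negative multiples of the coordinate vectors, puts $\bar x$ almost surely in the interior of $\operatorname{dom}f(\xi,\cdot)$. The second makes $\hat F$ differentiable at $\bar x$ with zero gradient, and hence $\hat Q(\xi,\cdot)$ differentiable there almost surely. So (3.5) implies (i). In the other direction, (ii) implies the first part of (3.5), by (2.10).

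We may therefore assume both (i) and the first part of (3.5). Let $\hat D$ be the remainder (2.3) for the integrand $c'x+\hat Q$. Then $0\le\hat D(\xi,y)\le2\kappa(\xi)|y|$, its mean is $\hat F(\bar x+y)-\hat F(\bar x)$, and $D=\hat D$ wherever $D$ is finite. Consequently

$$\big|E\min\{D,\varepsilon\}-E\hat D\big|\le\varepsilon P\{D=+\infty\}+4\varepsilon^{-1}|y|^2E\big[\kappa^21_{\{2\kappa|y|>\varepsilon\}}\big]=o(|y|^2).$$

Thus (ii) is equivalent to the second part of (3.5). □

## References.

[1] G.E.P. Box and M.E. Muller, "A note on the generation of random normal deviates", *Annals of Mathematical Statistics* **29** (1958) 610–611.

[2] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions", *Communications on Pure and Applied Mathematics* **44** (1991) 375–417.

[3] V.-E. Brunel, "Asymptotics of constrained M-estimation under convexity", arXiv:2511.04612, 2025.

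[4] J.C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization", *Annals of Statistics* **49** (2021) 21–48.

[5] J. Dupačová and R.J-B Wets, "Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems", *Annals of Statistics* **16** (1988) 1517–1549.

[6] A. Figalli, *The Monge–Ampère Equation and Its Applications*, European Mathematical Society, 2017.

[7] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces", *Mathematische Nachrichten* **147** (1990) 185–203.

[8] C.J. Geyer, "On the asymptotics of constrained M-estimation", *Annals of Statistics* **22** (1994) 1993–2010.

[9] S.J. Haberman, "Concavity and estimation", *Annals of Statistics* **17** (1989) 1631–1661.

[10] R. Hable, "Asymptotic normality of support vector machine variants and other regularized kernel methods", *Journal of Multivariate Analysis* **106** (2012) 92–117.

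[11] N.L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes", technical report, 1993; arXiv:1107.3806.

[12] A.D. Ioffe and V.M. Tihomirov, *Theory of Extremal Problems*, North-Holland, 1979.

[13] A.J. King and R.T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming", *Mathematics of Operations Research* **18** (1993) 148–162.

[14] A.J. King and R.J-B Wets, "Epi-consistency of convex stochastic programs", *Stochastics and Stochastics Reports* **34** (1991) 83–92.

[15] K. Knight, "Limiting distributions for $L_1$ regression estimators under general conditions", *Annals of Statistics* **26** (1998) 755–770.

[16] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer-Verlag, 1986.

[17] R.J. McCann, "Existence and uniqueness of monotone measure-preserving maps", *Duke Mathematical Journal* **80** (1995) 309–323.

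[18] W. Niemiro, "Asymptotics for M-estimators defined by convex minimization", *Annals of Statistics* **20** (1992) 1514–1533.

[19] G.Ch. Pflug, "Asymptotic stochastic programs", *Mathematics of Operations Research* **20** (1995) 769–789.

[20] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer-Verlag, 1998.

[21] A. Shapiro, "Asymptotic properties of statistical estimators in stochastic programming", *Annals of Statistics* **17** (1989) 841–858.

[22] N.V. Smirnov, "Limit distributions for the terms of a variational series", *Trudy Matematicheskogo Instituta imeni V.A. Steklova* **25** (1949); American Mathematical Society Translation No. 67, 1952.

[23] A.N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables", *Theory of Probability and Its Applications* **25** (1980) 790–809.
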